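# How Far Can Heads Condition Attention? A $D^2/\log D$ Context Barrier for Isotropic Values on Random Tokens, and an Initialization That Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding attention heads has been proposed as a way to drive the condition number of an attention layer's parameter Jacobian towards one. The argument assumes a covariance for the head outputs. We determine how well conditioned this covariance can be for actual softmax heads. We study one unmasked layer with a bounded output projection, in the limit of infinitely many i.i.d. heads. Its input consists of $N$ independent spherical tokens in dimension $D$, with $D\ll N\le\exp(D^{1/4})$. If the value weights are isotropic given the queries and keys, then with high probability the best attainable condition number is $\Theta(1+\sqrt{N\log N}/D)$. The lower bound covers every head dimension and all query and key weights, even weights fitted to the input. Gaussian heads with a suitable head dimension and logit scale attain it, with squared condition number asymptotic to $\max\{2,\,1+2N\log N/D^2\}$. For these same heads, projecting each value matrix off its own key matrix lowers the condition number to $\sqrt2+o(1)$ over the whole range of $N$. Removing one further, input-dependent direction gives $1+o(1)$.

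## 1 Introduction

The conditioning of a parameter Jacobian governs how quickly gradient descent fits the linearized model. *A Conditioning Lens on Multi-Head Attention* (Anonymous, 2027) applies this viewpoint to the number of heads $h$. It models the columns of the concatenated head outputs as independent Gaussian vectors with covariance $\Sigma\in\mathbb R^{N\times N}$. Under boundedness assumptions, it bounds the limiting condition number by $\sqrt{\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)}$, which equals one for isotropic $\Sigma$.

In a real layer, $\Sigma$ is produced by the softmax. This raises the question of how close to isotropic it can be made. One might expect sufficiently diverse attention patterns to be enough.

We show that they are not enough on long contexts. An attention average is the gradient of a convex function of the query, so it must correlate with that query. On long random inputs, this forces a share of order at least $\log N/D$ of its energy to be affine in the querying token. That share lies in one subspace of $\mathbb R^N$, of dimension at most $D+1$, which is common to all heads. Averaging over heads cannot spread it out. The value matrix, however, can be chosen to ignore it.

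Our contributions concern one unmasked layer with bounded output projection and $h\to\infty$ i.i.d. heads. Unless stated otherwise, tokens are independent and spherical, $D\ll N\le\exp(D^{1/4})$, and the claims hold with probability tending to one.

1. **A lower bound for all query and key weights.** With isotropic values, the condition number is at least $c\sqrt{N\log N}/D$. For independent Gaussian weights, a bound $c\sqrt N/D$ holds on every input whose tokens have equal norm.
2. **A matching example.** We compute the exact asymptotics of Gaussian heads with sharp attention and head dimension $\log^2N\ll d\ll D$. It follows that isotropic values permit bounded conditioning exactly when $N=O(D^2/\log D)$.
3. **A way past the barrier.** For those heads, values orthogonal to keys give condition number $\sqrt2+o(1)$. An input-dependent refinement gives $1+o(1)$.

## 2 Related Work

**Conditioning.** Anonymous (2027) is the closest work, and we use its block formula for the Jacobian. Saratchandran & Lucey (2026a; 2026b) give upper bounds on the condition number of one head's Jacobian and use them to design its weights. These works do not give lower bounds that hold across all query and key weights.

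**Spectra of attention.** Nait Saada et al. (2025) identify an outlier of random attention in the all-ones direction. Hayase & Karakida (2026) obtain the bulk spectrum of multi-head outputs and show that dependence between keys and values changes it. Both analyze query–key attention on orthogonal tokens, so that $N\le D$, and at a fixed logit scale. Our obstruction appears only near $N=D^2/\log D$ and survives every logit scale. Infinite-head limits go back to Hron et al. (2020). Hermite expansions of such kernels, and their splitting into constant, linear and diagonal parts, are standard (El Karoui, 2010; Daniely et al., 2016).

**Long contexts.** Giorlandino & Goldt (2025) identify $\sqrt{\log N}$ as the logit scale at which random attention rows concentrate. In fixed dimension, Yang (2026) studies heads whose values are independent of their scores, and shows that attention averages saturate at norm $\sqrt{2\log N}$. That paper also bounds the overlap of two attention rows by hypercontractivity, an argument we reuse in Lemma A.5. Its subject is the error of individual and pooled outputs, whereas we need both extreme eigenvalues of $\Sigma$ in growing dimension.

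## 3 Theoretical Analysis

### 3.1 Preliminaries and Notation

**Attention.** The input $X\in\mathbb R^{N\times D}$ has rows $x_1,\dots,x_N$ of norm $\sqrt D$, with mean $\bar x$. We call $X$ *spherical* if its rows are independent and uniform on this sphere. For $u\in\mathbb R^D$ put

$$p_j(u)=\frac{e^{\langle u,x_j\rangle}}{\sum_l e^{\langle u,x_l\rangle}},\qquad y(u)=\sum_jp_j(u)\,x_j .$$

A head has weights $Q,K,V\in\mathbb R^{D\times d}$. Let $W=QK^\top/\sqrt d$ and $u_a=W^\top x_a$. Then $Y=\mathrm{softmax}(XWX^\top)X$ has rows $y(u_a)$, and the head outputs $A=YV$. The layer outputs $A_{\rm cat}P$, where $A_{\rm cat}=[A_1,\dots,A_h]$ and $P\in\mathbb R^{hd\times D}$.

**Condition number.** Let $J\in\mathbb R^{4hDd\times ND}$ be the Jacobian of the layer with respect to all $Q_i,K_i,V_i$ and $P$. Let $J_V$ be its block for the value weights, and $J(A_i)$ the Jacobian of one head. We set $\kappa(J)^2=\lambda_{\max}(J^\top J)/\lambda_{\min}(J^\top J)$, which is infinite if $J^\top J$ is singular.

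**Head laws.** A *head law* is a distribution of $(Q,K,V)$, possibly depending on $X$, for which $A$ and $J(A)$ have finite second moments and

$$\Sigma:=\tfrac1d\,\mathbb E[AA^\top]\neq0 .$$

Here $X$ is held fixed. If heads are drawn independently from this law and $\|P\|$ is bounded in $h$, then almost surely (Lemma A.1)

$$\lim_{h\to\infty}\kappa(J)=\kappa_\infty:=\sqrt{\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)}.\tag{1}$$

A law has *isotropic values* if $\mathbb E[VV^\top\mid Q,K]$ is a multiple of $I_D$. This holds whenever $V$ is independent of $(Q,K)$ and either has i.i.d. centered entries of finite variance or is a uniformly random orthonormal frame.

**Notation.** Throughout,

$$L=\log N,\qquad\gamma=NL/D^2 .$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbf 1$ for the all-ones vector. The letters $c,C$ denote positive absolute constants. Apart from (1), limits are taken as $D\to\infty$, and $a\ll b$ means $a/b\to0$.

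### 3.2 Main Theoretical Results

**Theorem 3.1 (Lower bound).** *Let $X$ be spherical with $N\le\exp(D^{1/4})$. With probability $1-o(1)$ over $X$, the following hold simultaneously for all $d$ and $h$.*

*(i) Every head law with isotropic values has $\kappa_\infty^2\ge c\gamma$.*

*(ii) Every choice of weights has $\kappa(J_V)^2\ge c\gamma$.*

*(iii) Fix any $Q_i,K_i$, and draw all entries of $V_1,\dots,V_h$ i.i.d. centered Gaussian. With probability at least $1-2e^{-cd}$ over these entries, every $P$ satisfies*

$$\kappa(J)^2\ge\frac{c\gamma}{1+\delta},\qquad\delta=\frac{N\|P\|^2\max_i\|J(A_i)\|^2}{\|A_{\rm cat}\|_F^2}.$$

Part (iii) is a finite-head version of (i). If $\|P\|$ and $\|J(A_i)\|$ are bounded above and $\sigma_{\min}(A_i)$ is bounded below, as in Anonymous (2027), then $\delta=O(1/h)$.

For Gaussian weights, no choice of input avoids the barrier by more than a logarithmic factor.

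**Theorem 3.2 (Every input).** *Let $X$ be any input with rows of norm $\sqrt D$. Let $Q,K,V$ be independent, each with i.i.d. centered Gaussian entries of any positive variance. For all $N,D,d$,*

$$\kappa_\infty\ge\frac{\sqrt N}{16\pi D}.$$

**The examples.** Let $Q_0,K_0,V_0$ be independent standard Gaussian $D\times d$ matrices, and set

$$Q=\beta Q_0/\sqrt D,\qquad K=K_0/\sqrt D,\qquad V=HV_0/\sqrt D,\tag{2}$$

where $H$ is an orthogonal projector and $\beta$ is the logit scale. Let $\Gamma$ project onto the column space of $K$. Define the head's mean output outside that space by

$$\bar y=(I-\Gamma)\,\mathbb E_q\,y(\beta Kq/\sqrt d),\qquad q\sim\mathcal N(0,I_d).$$

**Theorem 3.3 (Attaining and removing the barrier).** *Let $X$ be spherical, and suppose that*

$$D\ll N\le\exp(D^{1/4}),\qquad L^2\ll d\ll D,\qquad\sqrt L\ll\beta\ll\sqrt D/L.\tag{3}$$

*For the law (2), the following limits hold in probability over $X$.*

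*(a) If $H=I$, then $\kappa_\infty^2/\max\{2,\,1+2\gamma\}\to1$.*

*(b) If $H=I-\Gamma$, then $\|\Sigma-I-\mathbf 1\mathbf 1^\top/N\|\to0$ and $\kappa_\infty\to\sqrt2$.*

*(c) If $H$ projects off both the columns of $K$ and $\bar y$, then $\|\Sigma-I\|\to0$ and $\kappa_\infty\to1$.*

The choice $d=\lceil D^{2/3}\rceil$, $\beta=D^{1/5}$ satisfies (3) for every admissible $N$. Combining Theorem 3.1(i), Theorem 3.3(a) and $\kappa_\infty\ge1$ gives the following.

**Corollary 3.4.** *Let $X$ be spherical with $D\ll N\le\exp(D^{1/4})$. With probability $1-o(1)$, the infimum over all head dimensions and all head laws with isotropic values satisfies*

$$c\Big(1+\frac{\sqrt{N\log N}}{D}\Big)\le\inf\kappa_\infty\le C\Big(1+\frac{\sqrt{N\log N}}{D}\Big).$$

*In particular, it stays bounded if and only if $N=O(D^2/\log D)$.*

**Remark 3.5.** Once $\gamma$ exceeds a constant, isotropic value weights rule out the isotropic head outputs assumed in the second part of Theorem 3.1 of Anonymous (2027). Theorem 3.3(c) shows that the conclusion $\kappa\approx1$ can still be reached by other softmax heads.

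**Coupling values to keys.** The law in (b) does not use the input. It removes only a fraction $d/D\to0$ of the expected squared norm of $V$, yet it lowers $\kappa_\infty$ by a factor of about $\sqrt\gamma$ when $\gamma$ is large. The reason is that the systematic linear part of $y(u)$ points along $u$, which lies in the column space of $K$.

## 4 Limitations

We treat one layer and one sequence, without causal masks or rotary encodings. The limit $h\to\infty$ is taken first, and we do not bound the number of heads needed to approach the values in Theorem 3.3. As in Anonymous (2027), $\|P\|$ stays bounded. If it grows with $h$, the query and key blocks of $J$ can matter, and only parts (ii) and (iii) of Theorem 3.1 apply. Corollary 3.4 is sharp up to absolute constants, which we have not optimized, and Theorem 3.2 lacks the logarithm. We ran no experiments and make no claim about training speed.

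## 5 Conclusion

On spherical tokens, infinitely many heads with isotropic values can keep the attention Jacobian well conditioned up to contexts of order $D^2/\log D$. No choice of queries and keys extends this range. Making the values of sharp Gaussian heads orthogonal to their keys extends it to at least $\exp(D^{1/4})$.

## References

Anonymous. A conditioning lens on multi-head attention. Submitted to ICLR, 2027.

S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 1999.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

N. El Karoui. The spectrum of kernel random matrices. *Annals of Statistics*, 2010.

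A. Giorlandino and S. Goldt. Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333, 2025.

T. Hayase and R. Karakida. Gaussian equivalence for multi-head self-attention. arXiv:2610.10033, 2026.

J. Hron, Y. Bahri, J. Sohl-Dickstein, and R. Novak. Infinite attention: NNGP and NTK for deep attention networks. *ICML*, 2020.

T. Nait Saada, A. Naderi, and J. Tanner. Mind the gap: A spectral analysis of rank collapse and signal propagation in attention layers. arXiv:2410.07799, 2025.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

H. Saratchandran and S. Lucey. Spectral conditioning of attention improves transformer performance. arXiv:2603.07162, 2026a.

H. Saratchandran and S. Lucey. Conditioned initialization for attention. arXiv:2609.07086, 2026b.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

N. Yang. Gaussian self-attention at long contexts: Sharp rates, score rank, and causal masks. arXiv:2611.40895, 2026.

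## A Appendix

### A.1 Standard Facts and the Many-Head Limit

Besides Bernstein's inequality and chi-square tail bounds, we use the following results.

**(F1) Spherical samples** (Vershynin, 2018, Chapters 3, 4 and 8). For a unit vector $v$, $\Pr(|\langle v,x_j\rangle|\ge t)\le2e^{-ct^2}$. If $N\gg D$, then $\|X^\top X/N-I\|\to0$ in probability. The supremum over halfspaces of the difference between empirical and true probability has expectation at most $C\sqrt{D/N}$.

**(F2) Hypercontractivity** (O'Donnell, 2014, Chapter 11). If $g,g'$ are $r$-correlated standard Gaussian vectors, then $\mathbb E[F(g)G(g')]\le\|F\|_{1+|r|}\|G\|_{1+|r|}$.

**(F3) Efron–Stein** (Boucheron et al., 2013, Chapter 3, applied coordinatewise). Let $Z$ be a square-integrable, Hilbert-valued function of independent variables, and let $Z_j$ not depend on the $j$-th variable. Then $\mathbb E\|Z-\mathbb EZ\|^2\le\sum_j\mathbb E\|Z-Z_j\|^2$.

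**(F4) Hermite expansion** (O'Donnell, 2014, Chapter 11). Let $f(K,q)$ be square-integrable and vector-valued, with $q\sim\mathcal N(0,I_d)$ independent of $K$. Let $b_m(f)$ be the squared $L^2$ norm of its degree-$m$ Hermite component in $q$, averaged over $K$. For $\rho$-correlated $q,q'$,

$$\varphi_f(\rho):=\mathbb E\langle f(K,q),f(K,q')\rangle=\sum_{m\ge0}b_m(f)\rho^m .$$

For fixed $X$, the vectors $q_a=Q_0^\top x_a/\sqrt D$ are standard Gaussian, with correlations given by $R=XX^\top/D$. Hence

$$\Sigma_f:=\big(\mathbb E\langle f(K,q_a),f(K,q_b)\rangle\big)_{a,b}=\sum_{m\ge0}b_m(f)R^{\circ m}.\tag{4}$$

The entrywise powers $R^{\circ m}$ are positive semidefinite, and $R^{\circ0}=\mathbf 1\mathbf 1^\top$. Under (2), with $H$ a function of $(X,K)$, averaging over $V_0$ gives $\Sigma=\Sigma_f$ for $f=H\,y(\beta Kq/\sqrt d)/\sqrt D$.

**Lemma A.1.** *Equation (1) holds.*

*Proof.* Differentiating separately in $P$ and in the head weights, as in Lemma A.1 of Anonymous (2027), gives

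$$J^\top J=I_D\otimes A_{\rm cat}A_{\rm cat}^\top+U^\top U,\qquad\|U\|\le\|P\|\max_i\|J(A_i)\|.\tag{5}$$

By the strong law, $A_{\rm cat}A_{\rm cat}^\top/(hd)\to\Sigma$. The variables $\|J(A_i)\|^2$ are i.i.d. and integrable, so their maximum over $i\le h$ is $o(h)$ almost surely. Thus $J^\top J/(hd)\to I_D\otimes\Sigma$. ∎

### A.2 Proofs of the Lower Bounds

Define the convex function

$$\Lambda(u)=\log\frac1N\sum_je^{\langle u,x_j-\bar x\rangle}.$$

It satisfies $\Lambda\ge0$, $\Lambda(0)=0$ and $\nabla\Lambda=y-\bar x$. Put $\psi(u)=\langle u,\nabla\Lambda(u)\rangle$. By convexity, for all $u,u'$,

$$\Lambda(u)\le\psi(u),\qquad\langle u',\nabla\Lambda(u)\rangle\le\Lambda(u')+\psi(u).\tag{6}$$

If $\Lambda\le B|\cdot|^2$ everywhere, then taking $u'=\nabla\Lambda(u)/(2B)$ gives

$$|\nabla\Lambda(u)|^2\le4B\,\psi(u).\tag{7}$$

This is the familiar duality between moment generating functions and transport inequalities (Bobkov & Götze, 1999).

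Write $\ell=\sqrt L$, and let $\bar\Phi$ be the standard Gaussian upper tail.

**Lemma A.2.** *Let $X$ be spherical, with $\gamma\ge1$ and $L\le D^{1/4}$. With probability $1-o(1)$, the following hold for all unit vectors $v$.*

*(S1) $\|X\|\le2\sqrt N$ and $|\bar x|\le2\sqrt{D/N}\le1/4$.*

*(S2) For $0\le t\le\ell/2$, at least $N\bar\Phi(t)/2$ tokens have $\langle v,x_j\rangle\ge t$.*

*(S3) At most $N^{4/5}$ tokens have $|\langle v,x_j\rangle|\ge D^{1/4}-1$.*

*Proof.* The hypotheses give $N\ge D^{7/4}$. The variable $N|\bar x|^2/D$ has mean $1$ and variance at most $2/D$. Together with (F1), this proves (S1).

Since $D\le\sqrt{NL}$, we have $\sqrt{D/N}\le(L/N)^{1/4}$. By (F1) and Markov's inequality, with probability $1-o(1)$ every halfspace has empirical probability within $o(N^{-1/5})$ of its true probability.

The density of $\langle v,x_j\rangle$ is proportional to $(1-t^2/D)^{(D-3)/2}$. It is therefore $1+o(1)$ times the Gaussian density, uniformly on $|t|\le\ell\le D^{1/8}$. So the true probability in (S2) is at least $(1-o(1))\bar\Phi(t)\ge N^{-1/8-o(1)}$, which proves (S2). The true probability in (S3) is at most $2e^{-c\sqrt D}\le1/N$, which proves (S3). ∎

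**Lemma A.3.** *Under the hypotheses and conclusions of Lemma A.2, for large $D$ and all $u$,*

$$c\min\{|u|^2,\ell|u|\}\le\Lambda(u)\le40\,(D/L)\,|u|^2 .$$

*Proof.* Write $u=sv$ with $|v|=1$, and let $t_j=\langle v,x_j-\bar x\rangle$. The $t_j$ have mean zero and mean square at most $4$, and $|t_j|\le2\sqrt D$.

**Step 1: Lower bound.** Fix an absolute $s_0\ge3$ such that $\bar\Phi(s/2)/2\ge e^{-s^2/6}$ for all $s\ge s_0$.

By (S2), at least $N/8$ tokens have $\langle v,x_j\rangle\ge1/2$, and hence $t_j\ge1/4$. The inequality $e^z\ge1+z+z_+^2/2$ gives $e^{\Lambda(u)}\ge1+s^2/256$. This settles $s\le s_0$.

For $s_0\le s\le\ell$, apply (S2) at $t=s/2$ to get

$$\Lambda(u)\ge s(s/2-1/4)-s^2/6\ge s^2/4 .$$

For $s\ge\ell$, convexity gives $\Lambda(u)\ge(s/\ell)\Lambda(\ell v)\ge s\ell/4$.

**Step 2: Upper bound.** If $s\ge L/(20\sqrt D)$, then $\Lambda(u)\le2\sqrt D\,s\le40Ds^2/L$.

Otherwise $e^{s|t_j|}\le N^{1/10}$ for all $j$, and $e^{s|t_j|}\le2$ whenever $|t_j|\le D^{1/4}$. By (S3) and $e^z\le1+z+z^2e^{|z|}/2$,

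$$\Lambda(u)\le\tfrac{s^2}{2}\big(8+N^{-1/5}\cdot4D\cdot N^{1/10}\big)\le40Ds^2/L.\qquad∎$$

The next lemma is the core of the lower bound. Let $\Pi$ project $\mathbb R^N$ onto the span of $\mathbf 1$ and the columns of $X$. Its rank is at most $D+1$.

**Lemma A.4.** *There is an absolute $\gamma_0\ge1$ such that, in the setting of Lemma A.3 with $\gamma\ge\gamma_0$, every $W\in\mathbb R^{D\times D}$ satisfies*

$$\|\Pi Y\|_F^2\ge\eta\|Y\|_F^2,\qquad\eta=cL/D .$$

*Proof.* If $W=0$, then $Y=\mathbf 1\bar x^\top=\Pi Y$. Otherwise let $Z=Y-\mathbf 1\bar x^\top$, whose rows are $\nabla\Lambda(u_a)$, and set

$$w=\|W\|_F,\qquad t^2=\tfrac1N\|Z\|_F^2\le4D,\qquad\alpha=\tfrac1N\sum_a\psi(u_a).$$

**Step 1: Compare $\alpha$ with $w$.** Let $\sigma_k$ and $e_k$ be the singular values and left singular vectors of $W$. By Cauchy–Schwarz,

$$|u_a|\ge w^{-1}\sum_k\sigma_k^2\,|\langle e_k,x_a\rangle| .$$

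By (S2), the average of $|\langle e_k,x_a\rangle|$ over $a$ is at least $1/16$. So the average of $|u_a|$ is at least $w/16$.

The function $\ell s^2/(s+\ell)$ is convex and increasing on $s\ge0$, and lies between $\frac12\min\{s^2,\ell s\}$ and $\min\{s^2,\ell s\}$. Therefore (6), Lemma A.3 and Jensen's inequality give

$$\alpha\ge c\min\{w^2,\ell w\}.$$

**Step 2: Compare $\alpha/w$ with $t$.** By (7) and Lemma A.3, $\alpha\ge Lt^2/(160D)$. If $w\le\ell$, Step 1 gives $\alpha^2/w^2\ge c\alpha\ge cLt^2/D$. If $w\ge\ell$, it gives $\alpha^2/w^2\ge cL\ge cLt^2/(4D)$. In both cases, for an absolute $c_1>0$,

$$\alpha\ge c_1wt\sqrt{L/D}.$$

**Step 3: Test against a matrix in the range of $\Pi$.** Let $X_c=X-\mathbf 1\bar x^\top$ and $\gamma_0=\max\{1,16/c_1^2\}$. Since $\mathbf 1^\top X_c=0$,

$$\langle X_cW,Y\rangle=\langle X_cW,Z\rangle\ge N\alpha-Nwt|\bar x|\ge Nwt\sqrt{L/D}\,\Big(c_1-\frac2{\sqrt\gamma}\Big)\ge\frac{c_1}2Nwt\sqrt{L/D}.$$

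On the other hand, $\|X_c\|\le\|X\|$ gives $\langle X_cW,Y\rangle=\langle X_cW,\Pi Y\rangle\le2\sqrt N\,w\,\|\Pi Y\|_F$. Hence

$$\|\Pi Y\|_F\ge\tfrac{c_1}{4}\sqrt{L/D}\,\|Z\|_F .$$

Finally $(I-\Pi)Y=(I-\Pi)Z$, so $\|Y\|_F^2\le\|\Pi Y\|_F^2+\|Z\|_F^2$. ∎

***Proof of Theorem 3.1.*** If $\gamma<\gamma_0$, the claims follow from $\kappa\ge1$ by taking $c\le1/\gamma_0$. Otherwise work on the event of Lemma A.2.

**Part (i).** Write $\mathbb E[VV^\top\mid Q,K]=\sigma^2I$, so that $\Sigma=\mathbb E[\sigma^2YY^\top]/d$. Lemma A.4 gives

$$(D+1)\lambda_{\max}(\Sigma)\ge\operatorname{tr}(\Pi\Sigma)\ge\eta\operatorname{tr}\Sigma\ge\eta N\lambda_{\min}(\Sigma).$$

**Part (ii).** Let $P_i\in\mathbb R^{d\times D}$ be the blocks of $P$. Then $J_V^\top J_V=\sum_iP_i^\top P_i\otimes Y_iY_i^\top$. Repeat the trace argument with $I_D\otimes\Pi$, which has rank at most $D(D+1)$ in dimension $ND$.

**Part (iii).** Each of $\|\Pi A_{\rm cat}\|_F^2$ and $\|A_{\rm cat}\|_F^2$ is its mean times a convex combination of independent $\chi_d^2/d$ variables. By Jensen's inequality, such a combination has moment generating function at most that of $\chi_d^2/d$. So with probability at least $1-2e^{-cd}$, the first quantity is at least half its mean and the second is at most twice its mean.

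By Lemma A.4, the ratio of the two means is at least $\eta$. Equation (5) now gives

$$\lambda_{\max}(J^\top J)\ge\frac{\eta\|A_{\rm cat}\|_F^2}{4(D+1)},\qquad\lambda_{\min}(J^\top J)\le(1+\delta)\frac{\|A_{\rm cat}\|_F^2}{N}.\qquad∎$$

***Proof of Theorem 3.2.*** Rescale the tokens to unit norm, and absorb all scales in the logits into one number $\beta>0$. Put $z=K_0q/\sqrt d$ and $u=\beta z$. Then $\Sigma$ is proportional to $\Sigma_f$ for $f=y(u)$.

We can write $z=\tau g$, where $g\sim\mathcal N(0,I_D)$ is independent of $\tau=|q|/\sqrt d$. Here $\mathbb E\tau^2=1$, and $\tau\ge\|q\|_1/d$ gives $\mathbb E\tau\ge\sqrt{2/\pi}$. Set

$$T=\mathbb E|f|^2,\qquad\nu=\mathbb E|f-\bar x|^2,\qquad\alpha=\mathbb E\langle f,z\rangle=\mathbb E\psi(u)/\beta .$$

**Step 1: Reduction.** The diagonal entries of $\Sigma_f$ equal $T$, so $\lambda_{\min}(\Sigma_f)\le T$. The matrix $R$ has trace $N$ and rank at most $D$, so (4) gives

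$$\lambda_{\max}(\Sigma_f)\ge\max\{Nb_0(f),\,Nb_1(f)/D\}.$$

If $b_0(f)\ge T/2$, we are done. Otherwise $\nu\ge T-b_0(f)\ge T/2$. Since $z$ has degree one in $q$ and $\mathbb E|z|^2=D$, Cauchy–Schwarz gives $b_1(f)\ge\alpha^2/D$. It remains to show that $\alpha^2\ge T/(16\pi)^2$.

**Step 2: The case $T\le1/4$.** The divergence of $y$ is $1-|y|^2\in[0,1]$. Gaussian integration by parts and Cauchy–Schwarz give

$$\alpha=\beta\,\mathbb E[\tau^2(1-|f|^2)]\ge\beta\big(\mathbb E[\tau(1-|f|^2)]\big)^2\ge\beta\big(\sqrt{2/\pi}-\sqrt T\big)^2\ge\beta/12 .$$

Hoeffding's lemma gives $\Lambda\le|\cdot|^2/2$. So (7) yields $\beta\alpha\ge\nu/2\ge T/4$, and hence $\alpha^2\ge T/48$.

**Step 3: The case $T>1/4$.** Let $u'$ be an independent copy of $u$. By (6), $\langle u',\nabla\Lambda(u)\rangle_+\le\psi(u')+\psi(u)$. Take expectations, divide by $\beta$, and use $|\nabla\Lambda|\le2$:

$$2\alpha\ge\frac{\mathbb E\tau}{\sqrt{2\pi}}\,\mathbb E|\nabla\Lambda(u)|\ge\frac{\nu}{2\pi}\ge\frac T{4\pi}.$$

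Thus $\alpha^2\ge T^2/(8\pi)^2\ge T/(16\pi)^2$. ∎

### A.3 Proof of Theorem 3.3

Assume (3). Let $q,q'$ be $\rho$-correlated standard Gaussian vectors, independent of $(X,K)$. Put $u=\beta Kq/\sqrt d$ and $u'=\beta Kq'/\sqrt d$. In this subsection an unsubscripted $\mathbb E$ also averages over $X$. For a fixed unit vector $v$, define

$$\Omega_\rho=\mathbb E\sum_jp_j(u)p_j(u'),\qquad\mu=\mathbb E\max_j\langle v,x_j\rangle .$$

**Lemma A.5.** *We have $N\Omega_0\le1+o(1)$, $N\Omega_{1/L}=O(1)$, $\Omega_1\to1$ and $\mu=(1+o(1))\sqrt{2L}$.*

*Proof.* **Step 1: Pass to Gaussian tokens.** Let $\tilde x_j=\theta_jx_j$, with independent $\theta_j\ge0$ and $D\theta_j^2\sim\chi_D^2$. The $\tilde x_j$ are standard Gaussian. Outside an event of probability $O(N^{-2})$, we have $|u|,|u'|\in[\beta/2,2\beta]$ and, for all $j$,

$$|\theta_j-1|\le C\sqrt{L/D},\qquad|\langle u,x_j\rangle|+|\langle u',x_j\rangle|\le C\beta\sqrt L .$$

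Replacing $x_j$ by $\tilde x_j$ then changes each logit by $O(\beta L/\sqrt D)=o(1)$, and each attention weight by a factor $1+o(1)$. With tildes marking the Gaussian versions,

$$\Omega_\rho=(1+o(1))\tilde\Omega_\rho+O(N^{-2}).$$

Also, $\mu$ differs from the expected maximum of $N$ standard Gaussians by at most $\mathbb E\max_j|\theta_j-1|\cdot\mathbb E\max_j|\langle v,x_j\rangle|=O(L/\sqrt D)$. This gives the claim about $\mu$.

**Step 2: Small correlations.** Condition on $u,u'$, and let $r$ be the cosine of their angle. The two normalized score vectors are $r$-correlated standard Gaussians in $\mathbb R^N$. Each $\tilde p_j$ lies in $[0,1]$ and has mean $1/N$. By (F2), the conditional expected overlap is at most

$$N\cdot N^{-2/(1+|r|)}\le N^{-1+2|r|}.$$

By Bernstein's inequality, the cosine of two correlated standard Gaussian vectors in $\mathbb R^n$ is within $t$ of their correlation, except with probability $Ce^{-cnt^2}$. Apply this to $(q,q')$, and then conditionally to $(K_0q/|q|,\,K_0q'/|q'|)$. We obtain $\Pr(|r-\rho|>t)\le Ce^{-cdt^2}$. Since $L/\sqrt d\to0$,

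$$\mathbb EN^{2|r|}\le N^{2\rho}\,\mathbb Ee^{2L|r-\rho|}=(1+o(1))N^{2\rho}.$$

Taking $\rho=0$ and $\rho=1/L$ proves the first two claims.

**Step 3: Correlation one.** Condition on $u$, and let $g_j=\langle u,\tilde x_j\rangle/|u|$. Integration by parts gives

$$|u|\Big(1-\mathbb E_g\sum_j\tilde p_j^2\Big)=\mathbb E_g\sum_j\tilde p_jg_j\le\sqrt{2L}.$$

Since $\beta\gg\sqrt L$, it follows that $\tilde\Omega_1\to1$. ∎

Now split the normalized output along the key space:

$$f^\perp=(I-\Gamma)y(u)/\sqrt D,\qquad f^\parallel=\Gamma y(u)/\sqrt D=\bar f+\xi,\qquad\bar f=\mathbb E_Xf^\parallel .$$

**Lemma A.6.** *The following hold.*

*(i) $\mathbb E\varphi_{f^\perp}(1/L)=O(1/N)$ and $\mathbb E\varphi_\xi(1/L)=o(1/N)$.*

*(ii) $\varphi_{f^\perp}(1)\to1$ and $Nb_0(f^\perp)\to1$ in probability.*

*(iii) $\bar f$ is odd in $q$, and both $b_1(\bar f)$ and $\varphi_{\bar f}(1)$ equal $(2+o(1))L/D$.*

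*Proof.* Let $M=\max_j|\Gamma x_j|^2/D\le1$. Chi-square tails give $\Pr(M>4d/D)\le CNe^{-cd}\le N^{-2}$. So $\mathbb EM\to0$ and, by Lemma A.5,

$$\mathbb E\Big[M\sum_jp_j(u)p_j(u')\Big]\le\frac{4d}D\,\Omega_\rho+N^{-2}=o(1/N)\qquad\text{for }\rho\in\{0,1/L\}.\tag{8}$$

**Step 1: The part orthogonal to the keys.** Condition on $K$ and on all $\Gamma x_j$. This fixes the attention weights as functions of $q$. The vectors $\zeta_j=(I-\Gamma)x_j/\sqrt D$ are then independent and uniform on centered spheres in dimension $D-d$, with squared radii in $[1-M,1]$. Since $f^\perp=\sum_jp_j(u)\zeta_j$,

$$\mathbb E\varphi_{f^\perp}(\rho)=\mathbb E\sum_jp_j(u)p_j(u')|\zeta_j|^2 .$$

This is at most $\Omega_\rho$, which proves the first part of (i). At $\rho=1$ it is at least $\Omega_1-\mathbb EM\to1$. As $\varphi_{f^\perp}(1)\le1$, the first part of (ii) follows.

**Step 2: Its constant term.** Let $\bar p_j=\mathbb E_qp_j(u)$, so that $b_0(f^\perp)=\mathbb E_K|\sum_j\bar p_j\zeta_j|^2$. Under the conditioning of Step 1, the off-diagonal part of this square has mean zero and variance at most $2|\bar p|^4/(D-d)$. Using $\mathbb E|\bar p|^2=\Omega_0$ and (8),

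$$\mathbb E\,\Big|\,\big|\textstyle\sum_j\bar p_j\zeta_j\big|^2-|\bar p|^2\Big|\le\mathbb E\big[M|\bar p|^2\big]+\sqrt{2/(D-d)}\;\Omega_0=o(1/N).$$

Moreover, $N|\bar p|^2\ge1$ always, and its mean is at most $1+o(1)$. Hence $\mathbb E|Nb_0(f^\perp)-1|\to0$, which completes (ii).

**Step 3: Fluctuations in the key space.** Let $y_{-j}$ be the attention average with token $j$ omitted. Then $y-y_{-j}=p_j\,(x_j-y_{-j})$, so

$$|\Gamma(y-y_{-j})|/\sqrt D\le2p_j\sqrt M .$$

The map $f\mapsto\varphi_f(1/L)$ is a squared Hilbert norm. By (F3), $\mathbb E\varphi_\xi(1/L)$ is at most four times the left side of (8) at $\rho=1/L$. This completes (i).

**Step 4: The mean in the key space.** By rotation invariance, $\mathbb E_Xy(u)=\mu(|u|)\,u/|u|$, where

$$\mu(s)=\mathbb E_X\sum_jp_j(sv)\langle v,x_j\rangle .$$

This function is nondecreasing, with $\mu(0)=0$ and $\mu(s)\le\mu$. The attention weights have entropy at most $L$, so $\mu(s)\ge\mu-L/s$.

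Since $\Gamma u=u$, we have $\bar f=\mu(|u|)\,u/(|u|\sqrt D)$. This is odd in $q$, and $\varphi_{\bar f}(1)\le\mu^2/D$. The vector $u/\beta$ has degree one in $q$, with $\mathbb E|u/\beta|^2=1$ and $\mathbb E|u/\beta|\to1$. By Cauchy–Schwarz,

$$\sqrt{D\,b_1(\bar f)}\ge\mathbb E\big[\mu(|u|)\,|u|/\beta\big]\ge(1-o(1))\mu-L/\beta=(1-o(1))\sqrt{2L}.$$

Together with $b_1(\bar f)\le\varphi_{\bar f}(1)$, this proves (iii). ∎

***Proof of Theorem 3.3.*** All matrix errors below are in operator norm.

**Step 1: Off-diagonal terms.** Let $\varepsilon=\max_{a\ne b}|R_{ab}|$. By (F1), $\varepsilon=O_{\mathbb P}(\sqrt{L/D})$. Since $L\le D^{1/4}$, both $\varepsilon L$ and $D\varepsilon^3$ tend to zero in probability. For $m\ge1$ we have $\|R^{\circ m}-I\|\le N\varepsilon^m$. If $\varphi_f(1/L)=O_{\mathbb P}(1/N)$, then on the event $\varepsilon L\le1$,

$$N\sum_{m\ge1}b_m(f)\,\varepsilon^m\le\varepsilon L\cdot N\varphi_f(1/L)=o_{\mathbb P}(1).\tag{9}$$

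For such $f$, equation (4) becomes

$$\Sigma_f=b_0(f)\,\mathbf 1\mathbf 1^\top+\big(\varphi_f(1)-b_0(f)\big)I+o_{\mathbb P}(1).\tag{10}$$

**Step 2: Part (b).** Here $\Sigma=\Sigma_{f^\perp}$. By Lemma A.6, Markov's inequality and (10),

$$\Sigma_{f^\perp}=I+\mathbf 1\mathbf 1^\top/N+o_{\mathbb P}(1).$$

Its extreme eigenvalues tend to $1$ and $2$.

**Step 3: Part (c).** Here $\Sigma=\Sigma_f$ with $f=Hf^\perp$. The projector $H$ does not depend on $q$, so $b_m(f)\le b_m(f^\perp)$ for all $m$. Also $b_0(f)=0$, because $H\bar y=0$.

Let $e=\bar y/|\bar y|$, or $e=0$ if $\bar y=0$. By Jensen's inequality, $|\langle x_j,e\rangle|\le\sqrt D$ and Cauchy–Schwarz,

$$\varphi_{f^\perp}(1)-\varphi_f(1)=\frac{\mathbb E_{K,q}\langle y(u),e\rangle^2}{D}\le\frac1D\,\mathbb E_K\sum_j\bar p_j\langle x_j,e\rangle^2\le\frac{\|X\|}{\sqrt D}\,\mathbb E_K|\bar p|=O_{\mathbb P}(D^{-1/2}).$$

So (10) gives $\Sigma=I+o_{\mathbb P}(1)$.

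**Step 4: Part (a), smallest eigenvalue.** Here $\Sigma=\Sigma_{f^\perp}+\Sigma_{f^\parallel}\succeq\Sigma_{f^\perp}$, and the diagonal entries of $\Sigma$ are at most one. By Step 2, $\lambda_{\min}(\Sigma)\to1$ and $\varphi_{f^\parallel}(1)\to0$ in probability.

**Step 5: Part (a), largest eigenvalue.** Since $\bar f$ is odd, $b_0(f^\parallel)=b_0(\xi)=o_{\mathbb P}(1/N)$. Also $b_1(\xi)\le L\varphi_\xi(1/L)=o_{\mathbb P}(L/D)$. The triangle inequality for $\sqrt{b_1}$ then gives

$$b_1(f^\parallel)=(2+o_{\mathbb P}(1))\,L/D .$$

For the higher degrees, use $b_m(f^\parallel)\le2b_m(\bar f)+2b_m(\xi)$, the identity $b_2(\bar f)=0$, and (9) for $\xi$:

$$\Big\|\sum_{m\ge2}b_m(f^\parallel)R^{\circ m}\Big\|\le\varphi_{f^\parallel}(1)+o_{\mathbb P}(1)+2N\varepsilon^3\varphi_{\bar f}(1)=o_{\mathbb P}(1+\gamma).$$

The last equality holds because $N\varepsilon^3L/D=\gamma D\varepsilon^3$. Let $G=[\mathbf 1,X]/\sqrt N$. Collecting terms,

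$$\Sigma=I+G\begin{pmatrix}1&0\\0&2\gamma I_D\end{pmatrix}G^\top+o_{\mathbb P}(1+\gamma).$$

By (F1) and $\mathbb E|\bar x|^2=D/N\to0$, we have $G^\top G=I+o_{\mathbb P}(1)$. Therefore

$$\lambda_{\max}(\Sigma)=(1+o_{\mathbb P}(1))\big(1+\max\{1,2\gamma\}\big).$$

Combined with Step 4, this proves (a). ∎
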